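\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\vartheta}}
\newcommand{\bg}{\bm{\gamma}}

\begin{document}

\begin{center}
\textbf{\large A Short Proof of Asymptotic Normality\\ for Panel Quantile Regression with Attrition}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\hrule\medskip
\begin{center}\textbf{Abstract}\end{center}
{\small
This paper gives an elementary proof that the weighted penalized quantile regression estimator of Harding and Lamarche (2018) is asymptotically Gaussian, under their growth condition $N^2(\log N)^3/T\to0$ and their penalty of order $\sqrt T$. After the regressors are centered, a local change in the slope moves each subject's criterion by an amount that hardly depends on the individual effect. The minimum over that effect therefore moves by the same amount. The argument needs no preliminary consistency theorem, no expansion of the estimated effects and no empirical process theory. The original statement requires correction: its covariance matrix is in error, and it can fail when subjects leave very early. We prove the corrected statement and give examples showing why the corrections are needed.

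\medskip\noindent
\emph{Keywords:} Attrition; Quantile regression; Individual effects; Convexity.}
\medskip\hrule\bigskip

\section{Introduction}

Long panels allow a researcher to estimate conditional quantiles with a separate effect for every subject, but they also give subjects time to leave. Since Hausman and Wise (1979), it has been understood that departures related to the response can bias the analysis. Harding and Lamarche (2018), hereafter HL, combine inverse probability weights with the penalized estimator of Koenker (2004) and Lamarche (2010). Their main result, Theorem 2, states that the slope estimator is asymptotically Gaussian.\footnote{All numbering and formulas attributed to HL refer to the arXiv version of August 2018.} Its proof establishes consistency, expands the estimating equations of the $N$ effects and of the slope, and substitutes one expansion into the other. The remainders are referred to the empirical process bounds of Kato, Galvao and Montes-Rojas (2012), and the estimated weights to lemmas of Galvao, Lamarche and Lima (2013).

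Later work has concentrated on complete panels. Galvao, Gu and Volgushev (2020) weaken the growth condition through a finer study of the same remainders, and Lamarche and Parker (2023) develop inference for the penalized estimator when the shrinkage fades asymptotically. The closest papers to ours are Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). They minimize out the effects and apply the convexity method of Pollard (1991) and Hjort and Pollard (1993), as we do; see also Chiang, Galvao, Wei and Wu (2026) for two-way effects. They then write the profiled score as a rank statistic and derive its mean and fluctuations from the distribution of order statistics. This gives the incidental parameter bias and allows much larger $N$ than we consider. It concerns the estimator without weights, penalty or attrition.

This paper shows that, at the growth rate of HL, the profiled score does not have to be studied at all. If an interval $J$ contains a minimizer of each of two functions $L$ and $\tilde L$, then for every constant $c$,
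\begin{equation}\label{eq:min}
|\min\tilde L-\min L-c|\le\sup_{a\in J}|\tilde L(a)-L(a)-c| .
\end{equation}
We apply this to one subject's criterion, as a function of the individual effect, at two fixed values of the slope. The signs of a derivative at two points give $J$, and a one-dimensional grid bounds the right side. Both steps use the same scalar exponential inequality, which we prove in a few lines. The tools are classical: the inequality is of the type in Freedman (1975), the grid goes back to Bahadur (1966), the identity for the check function is Knight's (1998), and the centering of the regressors is that of Kato, Galvao and Montes-Rojas (2012). Our contribution is to show that they suffice, even with estimated weights, a penalty and random exit dates.

HL's Theorem 2 is not correct as printed, so what we prove is a corrected version. The estimator, the growth condition and the order of the penalty are unchanged. We correct the covariance matrix, state the regularity that the original leaves implicit, and add a condition on very short spells. That condition is automatic if the weighted observations are i.i.d.\ over time, which is how the original proof treats them. Under monotone attrition the conclusion can fail without it.

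Section 2 presents the model and the results. Section 3 gives the counterexamples to the printed statement, and Section 4 offers conclusions. The complete proof is in the Appendix.

\section{The Model and the Estimator}

\subsection{Background}
Fix $\tau\in(0,1)$ and let $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. For $i\le N$ and $t\le T$, the possibly unobserved response is
\begin{equation}
Y_{it}=\bV_{it}'\bth_0+\alpha_{i0}+u_{it},
\end{equation}
where $\bV_{it}\in\RR^p$ collects treatments and covariates. Throughout, $N,T\to\infty$ with
\begin{equation}\label{eq:rate}
N^2(\log N)^3/T\to0 .
\end{equation}
Distributions may change with $(N,T)$, but the constants $\sigma\in(0,1)$ and $M<\infty$ below do not. Let $\F_{it}$ be the history of all variables of subject $i$, observed or not, up to date $t$. The effect $\alpha_{i0}$ is $\F_{i0}$-measurable.

\begin{assumption}\label{A1}
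Subjects are independent and $\|\bV_{it}\|\le M$. Given $\F_{i,t-1}$, the pair $(\bV_{it},u_{it})$ has a law $P_i$ that is determined by $\F_{i0}$ and is the same for all $t$.
\end{assumption}

\begin{assumption}\label{A2}
Under $P_i$, the conditional distribution function of $u$ satisfies $F_i(0|\bV)=\tau$. On $[-\sigma,\sigma]$ it has a density $f_i(\cdot|\bV)$ with values in $[\sigma,M]$ and Lipschitz constant at most $M$. Each $\alpha_{i0}$ has a density bounded by $M$.
\end{assumption}

These correspond to HL's Assumptions 5--7. The density bounds are local, since no density is bounded away from zero on the whole line. The Lipschitz bound is the uniformity required by the quadratic Taylor remainders in their proof. Writing $E_i$ for expectation under $P_i$, define
\[
\bmu_i=\frac{E_i[f_i(0|\bV)\bV]}{E_i[f_i(0|\bV)]},\qquad
\bv_{it}=\bV_{it}-\bmu_i,\qquad
\bH_i=E_i[f_i(0|\bV)\bv\bv'],
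\]
where $\bv=\bV-\bmu_i$. Then $\|\bmu_i\|\le M$ and
\begin{equation}\label{eq:orth}
E_i[f_i(0|\bV)\bv]=\bm0 .
\end{equation}

\subsection{Attrition}
Let $s_{it}$ indicate that $Y_{it}$ is observed, and let $c_{it}$ indicate that the subject is still at risk at date $t$. We treat two patterns together. Under \emph{monotone} attrition, $c_{i1}=1$ and $c_{it}=s_{i,t-1}$. Under \emph{intermittent} nonresponse, $c_{it}=1$ for all $t$. HL assume the first pattern, while their proof handles the weighted observations as i.i.d.\ over time, which belongs to the second. The spell of subject $i$ is $T_i=\sum_tc_{it}\ge1$.

\begin{assumption}\label{A3}
The propensity scores $\pi_{it}$ lie in $[\sigma,1]$, and
\[
P(s_{it}=1\mid\F_{i,t-1},\bV_{it},u_{it},\pi_{it})=c_{it}\pi_{it}.
\]
\end{assumption}

The propensity may depend on past responses and on the current one, so selection on unobservables is allowed. The weights $\omega_{it}=s_{it}/\pi_{it}$ satisfy
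\begin{equation}\label{eq:ipw}
E[\omega_{it}\,q(\bV_{it},u_{it})\mid\F_{i,t-1}]=c_{it}E_iq
\end{equation}
for every bounded function $q$ determined by $\F_{i0}$.

\begin{assumption}\label{A4}
Each subject can be labeled long $(\chi_i=1)$ or short $(\chi_i=0)$, as a function of its own variables, so that
\begin{itemize}
\item[(i)] $\sum_i\chi_iT/T_i=O_p(N\log T)$ and $\sum_iE[(1-\chi_i)T_i]=o(\sqrt{NT})$;
\item[(ii)] $E[\chi_i\psi_\tau(\alpha_{i0})\mid\bmu_i]=0$.
\end{itemize}
\end{assumption}

The labels play no part in estimation. Part (i) holds with $\chi_i\equiv1$ under intermittent nonresponse. It also holds with $\chi_i\equiv1$ under monotone attrition with hazards $1-\pi_{it}\le M/T$, because then $P(T_i=k)\le M/T$ for $k<T$ and $E(T/T_i)\le1+M(1+\log T)$. If exits occur early, in the sense that $E[T_iI(T_i<T)]\le M$, it holds with $\chi_i=I(T_i=T)$. In the last two cases a positive fraction of the sample may leave. Part (ii) is HL's requirement that the effects have $\tau$-quantile zero, imposed on the long subjects. It is exactly their requirement when $\chi_i\equiv1$ and $\bmu_i$ is nonrandom, as $\bmu_i$ is in their formulas.

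\subsection{The Weighted Penalized Estimator}
Given first-step estimates $\hat\pi_{it}\in(0,1]$, put $\hat\omega_{it}=s_{it}/\hat\pi_{it}$. The estimator $(\hat\bth,\hat{\bm\alpha})$ is any measurable minimizer over $\RR^{p+N}$ of
\begin{equation}\label{eq:obj}
Q(\bth,\bm\alpha)=\sum_{i=1}^N\sum_{t=1}^T\hat\omega_{it}\,\rho_\tau(Y_{it}-\bV_{it}'\bth-\alpha_i)+\lambda_T\sum_{i=1}^N\rho_\tau(\alpha_i),
\end{equation}
where $\lambda_T\ge0$ and $\lambda_T/\sqrt T\to\lambda\in[0,\infty)$. This is the scaling of the penalty in HL's Assumption 9 and in the proof of their Theorem 2. Since $Q$ is nonnegative, convex and piecewise linear, its full and partial minima are attained.

\begin{assumption}\label{A5}
We have $\max_{i,t}\hat\pi_{it}^{-1}=O_p(1)$, and one of the following holds.
\begin{itemize}
\item[(a)] $\sum_{i,t}|\hat\omega_{it}-\omega_{it}|=O_p(\sqrt T)$.
\item[(b)] $\omega_{it}=\omega_{it}(\bg_0)$ and $\hat\omega_{it}=\omega_{it}(\hat\bg)$ for a parameter of fixed dimension. The gradients $\nabla\omega_{it}$ are uniformly bounded and equicontinuous near $\bg_0$. Moreover $\sqrt{NT}(\hat\bg-\bg_0)=N^{-1/2}\sum_i\bm\zeta_i+o_p(1)$, where $\bm\zeta_i$ is a function of the variables of subject $i$, $E\bm\zeta_i=\bm0$ and $E\|\bm\zeta_i\|^4\le M$.
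\end{itemize}
\end{assumption}

HL use a parametric first step without listing conditions on it. Their Assumptions 2 and 3, on the link function and the auxiliary sample, serve to make that step feasible. Case (b) describes a regular parametric first step under intermittent nonresponse.

Case (a) covers known weights. It also covers monotone attrition whenever $\hat\pi$ maximizes the Bernoulli likelihood $\mathcal L$ of the at-risk observations over a class containing the truth. Indeed, a subject leaves at most once, so
\begin{equation}\label{eq:once}
E\sum_t(\omega_{it}-s_{it})=E\sum_tc_{it}(1-\pi_{it})=E\sum_t(c_{it}-s_{it})\le1 .
\end{equation}
Also $\sum_{i,t}s_{it}(1-\hat\pi_{it})\le-\log\mathcal L(\hat\pi)\le-\log\mathcal L(\pi)$. By \eqref{eq:once} and concavity of the binary entropy, the last variable has mean at most $N(1+\log T)$. Hence $\sum_{i,t}|\hat\omega_{it}-\omega_{it}|\le\sum_{i,t}(\hat\omega_{it}-s_{it})+\sum_{i,t}(\omega_{it}-s_{it})=O_p(N\log T)$, which is $o_p(\sqrt T)$ under \eqref{eq:rate}.

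\subsection{Asymptotic Theory}
The vector $\sqrt{NT}(\hat\bth-\bth_0)$ minimizes
\[
\Lambda(\bh)=\min_{\bm\alpha}Q\big(\bth_0+\bh/\sqrt{NT},\bm\alpha\big)-\min_{\bm\alpha}Q(\bth_0,\bm\alpha),
\]
which is convex because partial minimization preserves convexity. Define
\[
\bS_i=\sum_t\hat\omega_{it}\bv_{it}\psi_\tau(u_{it})+\lambda_T\chi_i\bmu_i\psi_\tau(\alpha_{i0}),\qquad
\bS=\frac{\sum_i\bS_i}{\sqrt{NT}},\qquad
\bD_{1,N}=\frac{\sum_iT_i\bH_i}{NT}.
\]

\begin{proposition}\label{P1}
Under \eqref{eq:rate} and Assumptions \ref{A1}--\ref{A3}, \ref{A4}(i) and \ref{A5}, for each fixed $\bh\in\RR^p$,
\[
\Lambda(\bh)=-\bh'\bS+\tfrac12\bh'\bD_{1,N}\bh+o_p(1).
\]
\end{proposition}

To describe the limit, let
\begin{equation}\label{eq:xi}
\bm\xi_i=\frac1{\sqrt T}\sum_t\omega_{it}\bv_{it}\psi_\tau(u_{it})+\lambda\chi_i\bmu_i\psi_\tau(\alpha_{i0})+\bm\eta_i .
\end{equation}
In case (a), $\bm\eta_i=\bm0$. In case (b), $\bm\eta_i=\bm G\bm\zeta_i$ with $\bm G=(NT)^{-1}\sum_{i,t}E[\bv_{it}\psi_\tau(u_{it})\nabla\omega_{it}(\bg_0)']$.

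\begin{assumption}\label{A6}
The limits
\[
\bD_0=\lim\frac{1}{\tau(1-\tau)N}\sum_iE(\bm\xi_i\bm\xi_i'),\qquad \bD_1=\lim E(\bD_{1,N})
\]
exist, and $\bD_1$ is positive definite.
\end{assumption}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A6}, if $N,T\to\infty$ with $N^2(\log N)^3/T\to0$, then
\[
\sqrt{NT}(\hat\bth-\bth_0)=\bD_1^{-1}\frac1{\sqrt N}\sum_i\bm\xi_i+o_p(1)\leadsto
\mathcal N\big(\bm0,\ \tau(1-\tau)\bD_1^{-1}\bD_0\bD_1^{-1}\big).
\]
If $\bm\eta_i=\bm0$ for all $i$, then
\begin{equation}\label{eq:D0}
\bD_0=\lim\frac1N\sum_iE\left[\frac1T\sum_t\frac{\omega_{it}^2\psi_\tau(u_{it})^2}{\tau(1-\tau)}\bv_{it}\bv_{it}'+\lambda^2\chi_i\bmu_i\bmu_i'\right].
\end{equation}
\end{theorem}

The term $\bm\eta_i$ is the usual correction for estimated weights (Wooldridge 2007). It vanishes under monotone attrition with a likelihood first step, so HL's claim that the first step can be ignored is right in that case. It also vanishes in case (b) when the propensity model involves only the past and $\bV_{it}$, because $F_i(0|\bV)=\tau$ then gives $\bm G=\bm0$.

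For nonrandom $P_i$, and up to terms that vanish as $T\to\infty$, the matrices printed in HL's Assumption 8 are limits of averages of
\begin{equation}\label{eq:printed}
\begin{aligned}
&E\big[(\omega_{it}\bV_{it}-\bmu_i)(\omega_{it}\bV_{it}-\bmu_i)'\big]-\lambda^2\bmu_i\bmu_i'&&\text{for }\bD_0,\\
&E\big[f_i(0|\bV_{it})(\omega_{it}^2\bV_{it}\bV_{it}'-\omega_{it}\bmu_i\bmu_i')\big]&&\text{for }\bD_1 .
\end{aligned}
\end{equation}
We average over $t$ as well as $i$ when these depend on $t$. Under monotone attrition, \eqref{eq:once} gives $E\sum_t(\omega_{it}^2-\omega_{it})\le1/\sigma$, so the printed $\bD_1$ equals ours. A time-invariant regressor makes this matrix singular, because its coordinate of $\bv_{it}$ is zero. Although HL describe $\bV_{it}$ as containing an intercept, positive definiteness therefore excludes one from their theorem, as it does from Theorem \ref{T1}.

\section{Counterexamples to the Printed Statement}

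Let $p=1$, $\tau=1/4$ and $0<\lambda<1$, and let the weights be known. Take all $V_{it}$, $u_{it}$ and $\alpha_{i0}$ independent. The errors and effects are $\mathcal N(z,1)$ with $\Phi(-z)=1/4$, and $f$ denotes their density at zero. Except in Design 2, $V_{it}$ is Bernoulli$(1/2)$, so that $\mu_i=1/2$.\footnote{HL's link function takes values below one. Propensities equal to one may be replaced by $1-T^{-2}$ without affecting the examples: the sample changes with probability at most $N/T$, and the change in the weights is covered by Assumption \ref{A5}(a).}

\subsection{Case 1: The covariance matrix}\mbox{}

\noindent\textbf{Design 1 (no attrition).} Theorem \ref{T1} applies with $D_1=f/4$ and $D_0=(1+\lambda^2)/4$. Formula \eqref{eq:printed} gives the same $D_1$ but $D_0=(1-\lambda^2)/4$. The printed penalty term has the wrong sign.

\medskip\noindent\textbf{Design 2 (intermittent nonresponse).} Let $V_{it}=\pm1$ with equal probability, and delete each response independently with probability $1/2$. Theorem \ref{T1} gives $D_0=2$ and $D_1=f$, so the variance is twice that with complete data. Formula \eqref{eq:printed} gives $D_0=2$ and $D_1=2f$, by which deleting half of the data would halve the variance.

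\subsection{Case 2: Early departures}
The next two designs have monotone attrition and propensities of at least $1/2$. In both, $\Lambda(h+1)-\Lambda(h)\to-\infty$ in probability for each $h$. By convexity, $\sqrt{NT}(\hat\vartheta-\vartheta_0)\to+\infty$ in probability. Thus neither part of Assumption \ref{A4} can simply be removed.

\medskip\noindent\textbf{Design 3 (part (ii) fails).} A subject stays at date 2 with probability $(1+\Phi(Y_{i1}))/2$, and there are no other exits. Part (i) holds with $\chi_i=s_{i2}$. The probability of staying increases strictly with $\alpha_{i0}$, so $E[\chi_i\psi_\tau(\alpha_{i0})]>0$. The penalty part of $S$ then grows like $\sqrt N$, while the other part is centered with bounded variance. Proposition \ref{P1} gives the claim.

\medskip\noindent\textbf{Design 4 (part (i) fails).} Independently of everything else, a subject leaves with probability $1/2$ at date $k=\lfloor\lambda_T/4\rfloor$, and there are no other exits. As a function of the effect, a leaver's loss has slope at most $k-1<\lambda_T/4$ in absolute value. The penalty therefore sets that effect to zero for every $\vartheta$. By the law of large numbers, the leavers contribute
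\[
-\frac{Nk}{2\sqrt{NT}}\big\{E[V_{it}\psi_\tau(u_{it}+\alpha_{i0})]+o_p(1)\big\}
\]
to $\Lambda(h+1)-\Lambda(h)$. The expectation equals $\{1/4-\Phi(-\sqrt2z)\}/2>0$, and $Nk/\sqrt{NT}$ has order $\sqrt N$. With the stayers labeled long, \eqref{eq:long} below shows that they contribute $O_p(1)$, since their scores are independent and centered with variance $O(T)$. The proof of \eqref{eq:long} uses no condition on the short subjects.

\section{Conclusions}

At the growth rate considered by HL, the limit law of the slope follows from comparing two minima for each subject. All that must be known about a fitted effect is a short interval that contains it. The weights enter through one conditional expectation, and the penalty behaves like one additional observation. The argument does not reach panels with $N$ comparable to $T$, where the incidental parameter bias has to be computed.

\section*{References}
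{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Arellano, M., A. Higgins, and M. Weidner (2026): ``Quantile Methods in Large Panels with Fixed Effects,'' arXiv:2610.38665.
\item Bahadur, R. R. (1966): ``A Note on Quantiles in Large Samples,'' \emph{Annals of Mathematical Statistics}, 37, 577--580.
\item Burkholder, D. L. (1973): ``Distribution Function Inequalities for Martingales,'' \emph{Annals of Probability}, 1, 19--42.
\item Chiang, H. D., A. F. Galvao, C.-M. Wei, and W. B. Wu (2026): ``Two-Way Fixed-Effects Panel Quantile Regression,'' arXiv:2611.35144.
\item Chiang, H. D., and W. B. Wu (2026): ``Bias Correction and Inference for Panel Quantile Regression,'' arXiv:2610.36443.
\item Freedman, D. A. (1975): ``On Tail Probabilities for Martingales,'' \emph{Annals of Probability}, 3, 100--118.
\item Galvao, A. F., J. Gu, and S. Volgushev (2020): ``On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of Econometrics}, 218, 178--215.
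\item Galvao, A. F., C. Lamarche, and L. R. Lima (2013): ``Estimation of Censored Quantile Regression for Panel Data with Fixed Effects,'' \emph{Journal of the American Statistical Association}, 108, 1075--1089.
\item Harding, M., and C. Lamarche (2018): ``A Panel Quantile Approach to Attrition Bias in Big Data: Evidence from a Randomized Experiment,'' arXiv:1808.03364.
\item Hausman, J. A., and D. A. Wise (1979): ``Attrition Bias in Experimental and Panel Data: The Gary Income Maintenance Experiment,'' \emph{Econometrica}, 47, 455--473.
\item Hjort, N. L., and D. Pollard (1993): ``Asymptotics for Minimisers of Convex Processes,'' preprint, University of Oslo and Yale University.
\item Kato, K., A. F. Galvao, and G. Montes-Rojas (2012): ``Asymptotics for Panel Quantile Regression Models with Individual Effects,'' \emph{Journal of Econometrics}, 170, 76--91.
\item Knight, K. (1998): ``Limiting Distributions for $L_1$ Regression Estimators under General Conditions,'' \emph{Annals of Statistics}, 26, 755--770.
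\item Koenker, R. (2004): ``Quantile Regression for Longitudinal Data,'' \emph{Journal of Multivariate Analysis}, 91, 74--89.
\item Lamarche, C. (2010): ``Robust Penalized Quantile Regression Estimation for Panel Data,'' \emph{Journal of Econometrics}, 157, 396--408.
\item Lamarche, C., and T. Parker (2023): ``Wild Bootstrap Inference for Penalized Quantile Regression for Longitudinal Data,'' \emph{Journal of Econometrics}, 235, 1799--1826.
\item Pollard, D. (1991): ``Asymptotics for Least Absolute Deviation Regression Estimators,'' \emph{Econometric Theory}, 7, 186--199.
\item Wooldridge, J. M. (2007): ``Inverse Probability Weighted Estimation for General Missing Data Problems,'' \emph{Journal of Econometrics}, 141, 1281--1301.
\end{list}}

\appendix
\section{Proofs}

We drop the subscript $\tau$ and write $\ell=\log T$ and $m=\sqrt{T\ell}$. Constants $C$ do not depend on $i$, $N$ or $T$. Treating $T\le N^3$ and $T>N^3$ separately shows that \eqref{eq:rate} implies $N^2\ell^3/T\to0$.

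\begin{lemma}\label{L1}
Let Assumptions \ref{A1} and \ref{A3} hold, and fix $\theta\in(0,1]$. For each $i$, take a list of at most $3T^2$ functions $q(\bV,u)$, determined by $\F_{i0}$, with $|q|\le1$. With probability at least $1-6N/T^2$, for every $i$ and every $q$ in its list,
\[
\Big|\sum_t\omega_{it}q(\bV_{it},u_{it})-T_iE_iq\Big|\le\theta\,T_iE_iq^2+\frac{4\ell}{\sigma\theta}.
\]
\end{lemma}

\begin{proof}
Let $Z_t=\pm\theta\sigma\omega_{it}q(\bV_{it},u_{it})$, so that $|Z_t|\le1$ and $e^{Z_t}\le1+Z_t+Z_t^2$. By \eqref{eq:ipw} and $\sigma\omega_{it}^2\le\omega_{it}$,
\[
E[e^{Z_t}\mid\F_{i,t-1}]\le\exp\{\theta\sigma c_{it}(\pm E_iq+\theta E_iq^2)\}.
\]
Hence $\exp\{\sum_tZ_t-\theta\sigma T_i(\pm E_iq+\theta E_iq^2)\}$ has mean at most one, and exceeds $T^4$ with probability at most $T^{-4}$. Add these probabilities over signs, functions and subjects.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
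Fix $\bh\neq\bm0$. Put $\bb=\bh/\sqrt{NT}$ and $\delta=2M\|\bb\|$, which bounds $|\bv_{it}'\bb|$ and $|\bmu_i'\bb|$. At $\bth=\bth_0+\bb$ and $\alpha_i=\alpha_{i0}+a-\bmu_i'\bb$, the part of \eqref{eq:obj} that belongs to subject $i$ is
\[
L_i(\bb,a)=\sum_t\hat\omega_{it}\rho(u_{it}-a-\bv_{it}'\bb)+\lambda_T\rho(\alpha_{i0}+a-\bmu_i'\bb).
\]
Thus $\Lambda(\bh)=\sum_i\Lambda_i$, where $\Lambda_i=\min_aL_i(\bb,a)-\min_aL_i(\bm0,a)$. Let $r_i=12m/(\sigma^2T_i)$. By Assumption \ref{A4}(i),
\begin{equation}\label{eq:radii}
\sum_i\chi_ir_i=O_p\big(N\ell^{3/2}/\sqrt T\big)=o_p(1).
\end{equation}
So, with probability tending to one, $2\delta\le r_i\le\sigma/2$ for all long subjects. Steps 1 and 2 likewise hold for all long subjects at once, with probability tending to one.

\medskip\noindent\emph{Step 1: both minima are attained in $[-r_i,r_i]$.}
Apply Lemma \ref{L1} with $\theta=\ell/m$ to $q=\psi(u-a-\bv'\bb)$, where $a$ runs over the $2T$ possible values of $\pm r_i$. The bound in the lemma is at most $5m/\sigma$. At $a=r_i$ we have $-E_iq=E_iF_i(r_i+\bv'\bb|\bV)-\tau\ge\sigma r_i/2$. Since $\psi$ is a subgradient of $\rho$, the convex function $L_i(\bb,\cdot)$ has a subgradient at $r_i$ that is at least
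\[
\frac{\sigma T_ir_i}2-\frac{5m}\sigma-\max_j\sum_t|\hat\omega_{jt}-\omega_{jt}|-\lambda_T=\frac m\sigma-O_p(\sqrt T)>0 .
\]
Here we used Assumption \ref{A5}, which in case (b) gives $\max_{i,t}|\hat\omega_{it}-\omega_{it}|=O_p(\delta)$. In the same way, there is a negative subgradient at $-r_i$. The argument also applies with $\bm0$ in place of $\bb$.

\medskip\noindent\emph{Step 2: on this interval the two criteria differ by almost a constant.}
Integrating $\psi$ gives Knight's identity in the form
\[
\rho(y-a-z)-\rho(y-a)=-z\psi(y)+R(y,a,z),
\]
where $R(y,a,z)=\int_0^z\{I(y<a+w)-I(y<0)\}\,dw$. Therefore
\begin{equation}\label{eq:diff}
L_i(\bb,a)-L_i(\bm0,a)=-\bb'\bS_i+\sum_t\hat\omega_{it}R(u_{it},a,\bv_{it}'\bb)+\lambda_TR(\alpha_{i0},-a,\bmu_i'\bb).
\end{equation}
The function $R$ is 1-Lipschitz in $a$, and for $|a|\le r_i$ and $|z|\le\delta$,
\begin{equation}\label{eq:env}
|R(y,a,z)|\le\delta\,I(|y|\le2r_i).
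\end{equation}
Assumption \ref{A2} gives $|F_i(x|\bV)-\tau-f_i(0|\bV)x|\le Mx^2$ for $|x|\le\sigma$. Hence, for $|a|\le r_i$,
\begin{equation}\label{eq:mean}
\begin{aligned}
E_iR(u,a,\bv'\bb)&=E_i\big[f_i(0|\bV)\{a\,\bv'\bb+\tfrac12(\bv'\bb)^2\}\big]+O(\delta r_i^2)\\
&=\tfrac12\bb'\bH_i\bb+O(\delta r_i^2).
\end{aligned}
\end{equation}
The term in $a$ disappears by \eqref{eq:orth}; this is the purpose of centering.

Apply Lemma \ref{L1} with $\theta=\sqrt{\ell/m}$ to $q=R(u,a,\bv'\bb)/\delta$, where $a$ runs over the multiples of $T^{-2}$ in $[-1,1]$. At grid points with $|a|\le r_i$, \eqref{eq:env} gives $T_iE_iq^2\le4MT_ir_i\le Cm$, so the bound in the lemma is at most $C\sqrt{m\ell}$. Rounding any $a\in[-r_i,r_i]$ toward zero to the grid changes $\sum_t\omega_{it}R(u_{it},a,\bv_{it}'\bb)$ by at most $1/(\sigma T)$. Together with \eqref{eq:diff}--\eqref{eq:mean}, this gives
\[
\sup_{|a|\le r_i}\big|L_i(\bb,a)-L_i(\bm0,a)+\bb'\bS_i-\tfrac12T_i\bb'\bH_i\bb\big|\le\varepsilon_{1i}+\varepsilon_{2i}+\varepsilon_{3i},
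\]
where
\begin{gather*}
\varepsilon_{1i}=C\big(\delta\sqrt{m\ell}+\delta mr_i+T^{-1}\big),\\
\varepsilon_{2i}=\delta\sum_t|\hat\omega_{it}-\omega_{it}|\,I(|u_{it}|\le2r_i),\qquad
\varepsilon_{3i}=\delta\lambda_TI(|\alpha_{i0}|\le2r_i).
\end{gather*}

\medskip\noindent\emph{Step 3: sum the errors.}
By \eqref{eq:radii} and $N=o(\sqrt T)$,
\[
\sum_i\chi_i\varepsilon_{1i}=O_p\Big((N^2\ell^3/T)^{1/4}+\ell^2\sqrt{N/T}+N/T\Big)=o_p(1).
\]
In case (a), $\sum_i\chi_i\varepsilon_{2i}=O_p(\delta\sqrt T)=o_p(1)$. In case (b), this sum is at most $O_p(1)$ times the fraction of pairs $(i,t)$ with $|u_{it}|\le2\max_j\chi_jr_j$. That fraction is $o_p(1)$, by \eqref{eq:radii} and the bound $P(|u_{it}|\le x)\le2Mx$ for $x\le\sigma$. Finally, $\delta\lambda_T\le C/\sqrt N$, and for every $\epsilon>0$,
\[
\frac1{\sqrt N}\sum_i\chi_iI(|\alpha_{i0}|\le2r_i)\le\frac1{\sqrt N}\sum_iI\Big(|\alpha_{i0}|\le\frac{2\epsilon}{\sqrt N}\Big)+\frac1\epsilon\sum_i\chi_ir_i .
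\]
The first term on the right has mean at most $4M\epsilon$ and the second is $o_p(1)$. So $\sum_i\chi_i\varepsilon_{3i}=o_p(1)$. Steps 1 and 2 and inequality \eqref{eq:min} now yield
\begin{equation}\label{eq:long}
\sum_i\chi_i\big|\Lambda_i+\bb'\bS_i-\tfrac12T_i\bb'\bH_i\bb\big|=o_p(1).
\end{equation}

For a short subject, moving $\bth$ by $\bb$ at any fixed $\alpha_i$ changes its criterion by at most $\delta\sum_t\hat\omega_{it}$. Hence $|\Lambda_i|$, like $|\bb'\bS_i|$ and $T_i\bb'\bH_i\bb$, is at most $O_p(1)\,\delta T_i$ uniformly in $i$. By Assumption \ref{A4}(i), these terms add up to $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\bm A_i=T^{-1/2}\sum_t\omega_{it}\bv_{it}\psi(u_{it})$ and $\bm B_i=\chi_i\bmu_i\psi(\alpha_{i0})$. By \eqref{eq:ipw}, the summands of $\bm A_i$ are bounded martingale differences. A sum of $T$ such terms has fourth moment at most $CT^2$ (Burkholder 1973). The $\bm B_i$ are bounded, and centered by Assumption \ref{A4}(ii). Thus the $\bm\xi_i$ are independent and centered, with bounded fourth moments, and Lyapunov's theorem gives $N^{-1/2}\sum_i\bm\xi_i\leadsto\mathcal N(\bm0,\tau(1-\tau)\bD_0)$.

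Next,
\[
\bS=\frac1{\sqrt N}\sum_i\Big(\bm A_i+\frac{\lambda_T}{\sqrt T}\bm B_i\Big)+\frac1{\sqrt{NT}}\sum_{i,t}(\hat\omega_{it}-\omega_{it})\bv_{it}\psi(u_{it}).
\]
In case (a), the last term is $O_p(N^{-1/2})$. In case (b), the mean value theorem and Chebyshev's inequality across subjects show that it equals $\{\bm G+o_p(1)\}\sqrt{NT}(\hat\bg-\bg_0)$. In both cases $\bS=N^{-1/2}\sum_i\bm\xi_i+o_p(1)$. Chebyshev's inequality also gives $\bD_{1,N}=\bD_1+o_p(1)$.

The convexity lemma (Pollard 1991) states that random convex functions on $\RR^p$ that converge in probability at each point to a finite nonrandom limit do so uniformly on compact sets. By Proposition \ref{P1}, it applies to $\Lambda(\bh)+\bh'\bS$, with limit $\frac12\bh'\bD_1\bh$. Put $\bh^*=\bD_1^{-1}\bS=O_p(1)$ and fix $\epsilon>0$. Uniformly on the sphere $\|\bh-\bh^*\|=\epsilon$,
\[
\Lambda(\bh)-\Lambda(\bh^*)=\tfrac12(\bh-\bh^*)'\bD_1(\bh-\bh^*)+o_p(1).
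\]
With probability tending to one this is positive on the whole sphere, and convexity then places every minimizer of $\Lambda$ inside it. So $\sqrt{NT}(\hat\bth-\bth_0)=\bD_1^{-1}\bS+o_p(1)$, which proves the limit law.

It remains to check \eqref{eq:D0}. Its first term comes from the orthogonality of martingale differences. Its second comes from Assumption \ref{A4}(ii) and the identity $\psi^2=\tau(1-\tau)+(2\tau-1)\psi$. For the cross term, $E(\bm A_i|\F_{i0})=\bm0$ gives
\[
E(\bm A_i\bm B_i')=-E[(1-\chi_i)\bm A_i\bmu_i'\psi(\alpha_{i0})].
\]
This has norm at most $CT^{-1/2}E[(1-\chi_i)T_i]$, whose average over $i$ tends to zero by Assumption \ref{A4}(i).
\end{proof}

\end{document}
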